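\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the $H^{-2}$ Bounds\\ for the Hessian of the HV Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HV metric compares signed signals by charging for both transport and change of
amplitude, which makes it a natural misfit for waveform inversion. A theorem of Neumann
and Yang states that the Hessian of the squared metric is comparable to the squared
$H^{-2}$ norm on band-limited perturbations, for a suitable range of the hyperparameters
$(\kappa,\lambda,\varepsilon)$. Their proof uses a Sobolev multiplication theorem,
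operator comparisons, a Neumann series and the roots of a quartic. We give a proof that
consists of testing one equation against its own solution, completing a square, and
applying Parseval's identity. The constants are explicit, no upper restriction on the
hyperparameters is needed, and the base signal only has to be Lipschitz. We also show
that the growth of our upper constant with the bandwidth has the optimal order.
\end{abstract}

\noindent\textbf{Keywords:} HV metric, Hessian operator, negative Sobolev norms,
waveform inversion

\smallskip
\noindent\textbf{MSC Classification:} 46E35, 49N45, 86A15

\section{Introduction}

When a model is fitted to data by minimizing a misfit, the second derivative of the misfit
decides how strongly each small residual is penalized. This matters especially in
full-waveform inversion, where the data oscillate and least-squares fitting produces many
local minima~\cite{VO}. Engquist and Froese~\cite{EF} proposed the quadratic Wasserstein
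distance as a remedy. Its linearization is a weighted $\dot H^{-1}$ seminorm~\cite{OV},
a fact that helps to explain its tolerance of high-frequency noise~\cite{ERY}.

Waveforms change sign, however, and the Wasserstein distance applies only to nonnegative
data of equal mass. The HV metric has no such restriction. It originates in the work of
Miller and Younes~\cite{MY} and Trouv\'e and Younes~\cite{TY}, and Han, Slep\v{c}ev and
Yang~\cite{HSY} developed it for one-dimensional signals. Zeng et al.~\cite{ZNY} applied
it to inversion in the frequency domain. Neumann and Yang~\cite{NY} treated the time
domain and computed the Hessian of the squared metric at a pair of equal signals. Their
main theorem~\cite[Thm.~4.1]{NY} compares this Hessian with the squared $H^{-2}$ norm on
band-limited perturbations.

The proof in~\cite{NY}, which is the only one we know of, has two stages. First, a
multiplication theorem for Sobolev spaces~\cite{BH} is used to place a fourth-order
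operator with variable coefficients between two operators with constant coefficients, and
these inequalities are inverted~\cite[Prop.~4.6]{NY}. Second, one of the inverses is
expanded in a Neumann series. The series is truncated, and the resulting Fourier
multiplier is studied through its concavity at the origin and the roots of a quartic
polynomial.

In this note, we remove both stages. The Hessian is comparable to the squared $L^2$ norm
on all perturbations, and the $L^2$ and $H^{-2}$ norms are comparable on a bounded band of
frequencies. Neither fact is new in itself. The second is a classical inequality of
Bernstein type. The first appears as a spectral bound in~\cite[Prop.~4.5]{NY}, although the
proof of the main theorem there does not use it. We prove a sharper version directly, by
splitting the perturbation into a horizontal and a vertical part. This splitting is the
usual description of HV tangent vectors~\cite{TY}, \cite[Sec.~2.2]{HSY}, and similar
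comparisons for general infimal convolutions of metrics appear in~\cite[Sec.~3]{BMV}.
Our contribution is the observation that these elementary estimates give the whole
theorem, under weaker hypotheses. No result from the works above is used in the proofs.

Section~\ref{sec:background} defines the Hessian operator and recalls the statement to be
proved. Section~\ref{sec:hessian} contains the proof, followed by a discussion of the role
of the hyperparameters. Section~\ref{sec:conclusion} comments on how the result should be
interpreted.

\section{Background}\label{sec:background}

We collect here the definitions that enter the theorem. Signals are real-valued, and
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of
$L^2(0,1)$.

\subsection{The HV Metric and Its Hessian Operator}

Fix hyperparameters $\kappa,\varepsilon>0$ and $\lambda\ge0$. On
$V=H^2(0,1)\cap H^1_0(0,1)$, define
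\[
a(v,u)=\int_0^1\bigl(\kappa vu+\lambda v_xu_x+\varepsilon v_{xx}u_{xx}\bigr)\,dx .
\]
The squared distance $d_{\mathrm{HV}}^2(\rho_0,\rho_1)$ is the infimum of
$\frac12\int_0^1\bigl(a(v,v)+\|z\|^2\bigr)\,dt$ over paths $f$ from $\rho_0$ to $\rho_1$
that satisfy $f_t+vf_x=z$ with $v(\cdot,t)\in V$.

Throughout, $\rho$ is a Lipschitz signal with $|\rho_x|\le M$ almost everywhere. The
\emph{Hessian operator} at $\rho$ is $I-B^{-1}$, where
\[
B^{-1}\theta=\rho_x\,L^{-1}(\rho_x\theta),\qquad
Lv=\varepsilon v_{xxxx}-\lambda v_{xx}+(\kappa+\rho_x^2)v,
\]
and $L$ carries the boundary conditions $v=v_{xx}=0$ at $x=0,1$. The notation is that
of~\cite{NY}, where $Bw=\rho_x^{-1}L(w/\rho_x)$. We will not need $B$ itself. We write
\[
Q(\theta)=\langle\theta,(I-B^{-1})\theta\rangle .
\]
The name of the operator comes from the expansion
$d_{\mathrm{HV}}^2(\rho+s\theta,\rho)=\frac{s^2}{2}Q(\theta)+o(s^2)$ derived
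in~\cite[Sec.~4.1]{NY}. This expansion serves only as motivation, since the theorem is a
statement about $Q$.

In weak form, $v=L^{-1}(\rho_x\theta)$ is the element of $V$ that satisfies
\begin{equation}\label{eq:weak}
a(v,u)+\langle\rho_xv,\rho_xu\rangle=\langle\theta,\rho_xu\rangle
\qquad\text{for all }u\in V .
\end{equation}
For $u\in V$ we have $\|u_x\|^2=-\langle u,u_{xx}\rangle\le\|u\|\,\|u_{xx}\|$, so the left
side of~\eqref{eq:weak} is an inner product on $V$ equivalent to that of $H^2$. By the
Riesz representation theorem, \eqref{eq:weak} has exactly one solution for each
$\theta\in L^2(0,1)$.

\subsection{Band-Limited Perturbations}\label{sec:band}

Theorem~4.1 of~\cite{NY} assumes that $\rho_x\in H^2(0,1)$, that
$0<m\le|\rho_x|\le M$, and that $\theta\in L^2(0,1)$ has Fourier transform supported in
$[-T,T]$. It provides constants $\tilde C_1,\tilde C_2>0$, and thresholds
$\kappa_0,\lambda_0,\varepsilon_0$ depending only on $T$, for which
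\begin{equation}\label{eq:goal}
0<\tilde C_1\|\theta\|_{H^{-2}}^2\le Q(\theta)\le\tilde C_2\|\theta\|_{H^{-2}}^2
\end{equation}
whenever $m^2<\kappa<\kappa_0$, $\lambda\le\lambda_0$ and $\varepsilon\le\varepsilon_0$.
The strict inequality presupposes $\theta\ne0$.

The Fourier transform of a function on $(0,1)$ requires a convention, which~\cite{NY}
leaves implicit. Extension by zero would leave only $\theta=0$, because the transform of a
compactly supported function is entire. We therefore use Fourier series. Let
$\hat\theta_k$ be the coefficients of $\theta$ in any one of the standard orthonormal bases
of $L^2(0,1)$: the exponentials, with frequencies $\xi_k=2\pi k$, or the sines or the
cosines, with $\xi_k=\pi k$. Set
\[
\|\theta\|_{H^{-s}}^2=\sum_k\frac{|\hat\theta_k|^2}{(1+\xi_k^2)^{s}},\qquad
X_T=\bigl\{\theta\in L^2(0,1):\hat\theta_k=0\text{ whenever }|\xi_k|>T\bigr\}.
\]
Remark~\ref{rem:conventions} covers the other natural readings of the band limit and of
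the norm.

\section{Bounds for the Hessian Operator}\label{sec:hessian}

The first two subsections contain the complete proof of~\eqref{eq:goal}. The third is not
needed for it, and recovers two related estimates from~\cite{NY}.

\subsection{Comparison with the $L^2$ Norm}

We begin with an estimate that involves neither the band limit nor $\lambda$ and
$\varepsilon$.

\begin{proposition}\label{prop:L2}
Every $\theta\in L^2(0,1)$ satisfies
\[
\frac{\kappa}{\kappa+M^2}\,\|\theta\|^2
\le\int_0^1\frac{\kappa\,\theta^2}{\kappa+\rho_x^2}\,dx
\le Q(\theta)\le\|\theta\|^2 .
\]
\end{proposition}

\begin{proof}
Let $v$ solve~\eqref{eq:weak}, and put $z=\theta-\rho_xv=(I-B^{-1})\theta$. Taking $u=v$
in~\eqref{eq:weak} gives
\[
\|\theta\|^2-Q(\theta)=\langle\theta,\rho_xv\rangle=a(v,v)+\|\rho_xv\|^2\ge0,
\]
which is the upper bound. The same identity says that
$\langle z,\rho_xv\rangle=a(v,v)$, so
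\begin{equation}\label{eq:energy}
Q(\theta)=\langle z+\rho_xv,z\rangle=\|z\|^2+a(v,v)\ge\int_0^1(z^2+\kappa v^2)\,dx .
\end{equation}
Pointwise,
\[
(\kappa+\rho_x^2)(z^2+\kappa v^2)=\kappa(z+\rho_xv)^2+(\rho_xz-\kappa v)^2
\ge\kappa\theta^2 .
\]
Dividing by $\kappa+\rho_x^2$, integrating, and using $|\rho_x|\le M$ gives the lower
bounds.
\end{proof}

\subsection{Comparison with the $H^{-2}$ Norm}

The theorem of Neumann and Yang now follows, in a stronger form.

\begin{theorem}\label{thm:main}
Let $m,M,T>0$, and let $|\rho_x|\le M$ almost everywhere. For all $\kappa\ge m^2$,
$\lambda\ge0$ and $\varepsilon>0$, and every nonzero $\theta\in X_T$,
\[
0<\frac{m^2}{m^2+M^2}\,\|\theta\|_{H^{-2}}^2
\le\langle\theta,(I-B^{-1})\theta\rangle
\le(1+T^2)^2\,\|\theta\|_{H^{-2}}^2 .
\]
In particular, \eqref{eq:goal} holds for every choice of the thresholds
$\kappa_0,\lambda_0,\varepsilon_0$.
\end{theorem}

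\begin{proof}
Since $1\le1+\xi_k^2\le1+T^2$ whenever $\hat\theta_k\ne0$, Parseval's identity gives
\begin{equation}\label{eq:band}
0<\|\theta\|_{H^{-2}}^2\le\|\theta\|^2\le(1+T^2)^2\|\theta\|_{H^{-2}}^2 .
\end{equation}
Insert this into Proposition~\ref{prop:L2}, and note that
$\kappa/(\kappa+M^2)\ge m^2/(m^2+M^2)$.
\end{proof}

The hypotheses $\rho_x\in H^2$ and $|\rho_x|\ge m$ of~\cite{NY} were not used. Together
they force $\rho$ to be strictly monotone, whereas Theorem~\ref{thm:main} also applies to
oscillating signals. Here $m^2$ is merely a lower bound for $\kappa$, so every $\kappa>0$
is covered.

\begin{remark}\label{rem:sharp}
The growth of the upper constant in $T$ is unavoidable. If $\theta\in X_T$ is a single real
Fourier mode of frequency $\xi$ and $\kappa\ge m^2$, then Proposition~\ref{prop:L2} gives
\[
Q(\theta)\ge\frac{m^2}{m^2+M^2}\,(1+\xi^2)^2\,\|\theta\|_{H^{-2}}^2 .
\]
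For $T\ge2\pi$ we may take $\xi\ge T-2\pi$. Thus any constant $\tilde C_2$ that is valid on
$X_T$ is at least of order $T^4$, however small $\lambda_0$ and $\varepsilon_0$ are chosen.
\end{remark}

\begin{remark}\label{rem:conventions}
The conventions of Section~\ref{sec:band} enter only through~\eqref{eq:band}, and they can
be changed.
\begin{enumerate}
\item[(i)] Suppose that $H^{-2}$ is normed as the dual of $H_0^2(0,1)$, of $V$, or of
$H^2(0,1)$. Each choice gives a norm on $L^2(0,1)$ that is at most $\|\cdot\|$, so
$\tilde C_1$ is unchanged. As $X_T$ is finite-dimensional, the ratio
$\|\theta\|^2/\|\theta\|_{H^{-2}}^2$ is bounded on $X_T\setminus\{0\}$ by a number
depending only on $T$. This number serves as $\tilde C_2$.

\item[(ii)] Suppose that the problem is posed on the whole line, with $V=H^2(\R)$ and
$\supp\hat\theta\subset[-T,T]$ for the unitary Fourier transform. Both proofs then hold
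with the same constants, with Plancherel's identity in place of Parseval's.

\item[(iii)] Suppose that $\theta\neq0$ is only required to be the restriction to $(0,1)$
of a function in $L^2(\R)$ with spectrum in $[-T,T]$, and that the norm is as in (i). The
statement in~\cite{NY} fixes $\theta$ before the constants, and it holds with our
$\tilde C_1$ and $\tilde C_2=\|\theta\|^2/\|\theta\|_{H^{-2}}^2$. Under this reading, no
$\tilde C_2$ independent of $\theta$ exists. Indeed, such restrictions are dense in
$L^2(0,1)$, because the zero extension of a function orthogonal to all of them has an
entire Fourier transform vanishing on $[-T,T]$. By Proposition~\ref{prop:L2}, a uniform
$\tilde C_2$ would make the $L^2$ and $H^{-2}$ norms equivalent on $L^2(0,1)$, which they
are not.
\end{enumerate}
\end{remark}

\subsection{Dependence on the Hyperparameters}

To vary the hyperparameters, it is convenient to write $Q$ as a minimum. Formula
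\eqref{eq:min} below is the known variational description of HV tangent vectors;
compare~\cite[Lemmas~2.4 and~2.5]{HSY}.

\begin{proposition}\label{prop:min}
For every $\theta\in L^2(0,1)$,
\begin{equation}\label{eq:min}
Q(\theta)=\min_{u\in V}\bigl(a(u,u)+\|\theta-\rho_xu\|^2\bigr).
\end{equation}
Hence $Q(\theta)$ is nondecreasing in each of $\kappa,\lambda,\varepsilon$. Moreover, for
fixed $\kappa$,
\begin{equation}\label{eq:limit}
\lim_{(\lambda,\varepsilon)\to(0,0)}Q(\theta)
=\int_0^1\frac{\kappa\,\theta^2}{\kappa+\rho_x^2}\,dx .
\end{equation}
\end{proposition}

\begin{proof}
Let $v,z$ be as in the proof of Proposition~\ref{prop:L2}, and write $u=v+w$.
Equation~\eqref{eq:weak} gives $a(v,w)=\langle z,\rho_xw\rangle$. The cross terms therefore
cancel, and~\eqref{eq:energy} yields
\[
a(u,u)+\|\theta-\rho_xu\|^2=Q(\theta)+a(w,w)+\|\rho_xw\|^2 .
\]
This proves~\eqref{eq:min}, and monotonicity follows from that of $a(u,u)$. Next,
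\eqref{eq:min} implies
\[
\limsup_{(\lambda,\varepsilon)\to(0,0)}Q(\theta)\le\kappa\|u\|^2+\|\theta-\rho_xu\|^2
\]
for every $u\in V$, and by density for every $u\in L^2(0,1)$. For
$u=\rho_x\theta/(\kappa+\rho_x^2)$, the right side equals the integral
in~\eqref{eq:limit}. Proposition~\ref{prop:L2} supplies the matching lower bound.
\end{proof}

The case $s=1$ of the next statement is the $H^{-1}$ estimate of~\cite[Cor.~4.1]{NY}.

\begin{corollary}\label{cor:s}
In the setting of Theorem~\ref{thm:main}, for every $s\ge0$,
\[
\frac{m^2}{m^2+M^2}\,\|\theta\|_{H^{-s}}^2\le\lim_{\varepsilon\to0}Q(\theta)
\le Q(\theta)\le(1+T^2)^s\,\|\theta\|_{H^{-s}}^2 .
\]
\end{corollary}

\begin{proof}
By monotonicity, the limit exists and is at most $Q(\theta)$. The bounds in
Proposition~\ref{prop:L2} do not depend on $\varepsilon$, and
$\|\theta\|_{H^{-s}}^2\le\|\theta\|^2\le(1+T^2)^s\|\theta\|_{H^{-s}}^2$ as
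in~\eqref{eq:band}.
\end{proof}

On its way to~\eqref{eq:goal}, the proof in~\cite{NY} states an estimate in $H^{-2}$ norms
weighted by the hyperparameters. That estimate can be recovered as well, for arbitrary
values of the two constants that appear in it.

\begin{corollary}
Let $0<m\le|\rho_x|\le M$ almost everywhere, let $T,C_1,C_2>0$, and put
$p(\xi)=\varepsilon\xi^4+\lambda\xi^2$. There are $\lambda_0,\varepsilon_0>0$, depending
only on $T,\rho,m$ and $C_2$, such that
\[
\sum_k\frac{\kappa\,|\hat\theta_k|^2}{C_1M^2p(\xi_k)+\kappa+M^2}
\le Q(\theta)\le
\sum_k\frac{|\hat\theta_k|^2}{C_2\,p(\xi_k)+\kappa/m^2}
\]
for all $\theta\in X_T$, $\kappa\le\frac32m^2$, $\lambda\le\lambda_0$ and
$\varepsilon\le\varepsilon_0$.
\end{corollary}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:L2}, since $p\ge0$. For the upper
bound, first take $\kappa=\frac32m^2$. The limit in~\eqref{eq:limit} is then at most
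$\frac35\|\theta\|^2$. On the finite-dimensional space $X_T$, pointwise convergence of
quadratic forms is uniform on the unit sphere. Hence $Q(\theta)\le\frac58\|\theta\|^2$ on
$X_T$ for all sufficiently small $\lambda$ and $\varepsilon$. By monotonicity, this remains
true for smaller $\kappa$. Decrease $\lambda_0$ and $\varepsilon_0$ until also
$C_2\,p(T)\le\frac1{10}$. Every denominator on the right with $|\xi_k|\le T$ is now at most
$\frac85$, so that sum is at least $\frac58\|\theta\|^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The $H^{-2}$ bounds for the HV Hessian follow from an energy identity, a pointwise
inequality and Parseval's identity. They hold for every Lipschitz signal and all admissible
hyperparameters, with constants that do not depend on $\lambda$ or $\varepsilon$.

The proof also shows where the negative Sobolev norm comes from. It enters through the band
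limit, and by Corollary~\ref{cor:s} any other negative order would serve equally well.
Without a band limit, the Hessian is comparable to the squared $L^2$ norm, in agreement with
the fact that the HV metric induces the $L^2$ topology~\cite[Thm.~2.16]{HSY}. According
to~\eqref{eq:limit}, the local effect of small hyperparameters is to discount perturbations
where the signal is steep. It would be interesting to know how much of the robustness to
time shifts observed in~\cite{NY} can be traced to this weight.

\end{document}
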